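# Best Directions, Worst Energies: the Temperature Threshold of the No-Underrun Sampler for Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bou-Rabee and Wang introduced a No-Underrun Sampler (NURS) on $S_n$. They proved that its full-orbit version with shiftable directions mixes in $O(n^2\log n)$ transitions when $\beta L_E\le cn^{-3}$, where $L_E$ is the Lipschitz constant of the energy in the Cayley distance. We determine, up to constant factors, how far this range extends if one may choose the direction law but must mix in polynomially many transitions for every Lipschitz energy. For the full-orbit kernel the threshold is
$$\beta L_E\asymp(\log\log n)^{1/2}(n\log n)^{-1/4}.$$
For the algorithm with stopping threshold $\varepsilon$ and at most $M$ doublings, it is the smaller of this quantity and $\sqrt{(\log n+\min\{M,\log(1/\varepsilon)\})/n}$. Above the threshold, and for $\beta\le1$, one explicit right-invariant metric defeats every orbit-equivariant direction law. Below it, a shiftable law built from cycles of distinct prime lengths mixes in $O(n^{3/2}\log^3n)$ transitions. All bounds count transitions, not weight evaluations.

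## 1 Introduction

The No-U-Turn Sampler [2] and its gradient-free relative NURS [3] build a trajectory of adaptive length and resample the state from it. Bou-Rabee and Wang [1] carried this construction to the symmetric group, where the trajectory through $\sigma$ is a segment of the orbit $(\sigma\rho^t)_{t\in\mathbb Z}$ of a random *direction* $\rho\in S_n$. The target is the Mallows distribution
$$P_\beta(\sigma)=Z_\beta^{-1}e^{-\beta E(\sigma)},\qquad E(\sigma)=d(\sigma,\mathrm{id}).$$
Their mixing theorem assumes of the energy only that
$$|E(\sigma)-E(\sigma\tau)|\le L_E\quad\text{for every }\sigma\text{ and every transposition }\tau.\tag{1}$$
This paper finds the lowest temperature at which a polynomial mixing theorem of this kind can hold, for any direction law allowed in [1] and any setting of the tuning parameters.

### 1.1 Background and Motivation

**The shift coupling.** A permutation is *shiftable* if it has one 2-cycle and all its other cycles have odd length. Theorem 4.4 of [1] concerns shiftable directions with a uniformly distributed 2-cycle, and a kernel that resamples from the whole orbit. Path coupling gives $O(n^2\log n)$ mixing for $\beta L_E\le cn^{-3}$. For bare transpositions, that is, for the Barker chain, it gives the wider range $\beta L_E\le cn^{-2}$. This analysis therefore shows no benefit from long orbits, and it does not cover the stopping rules. Section 6 of [1] asks how orbit geometry and algebraic structure govern convergence. We know of no other published mixing bound for this sampler.

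**Resampling along orbits.** The full-orbit kernel is a hit-and-run chain in the sense of Andersen and Diaconis [4]. Boardman, Rudolf and Saloff-Coste [5] study such chains on groups with uniform target. Zhong [6] analyzes different hit-and-run chains that exploit the form of the $L^1$ and $L^2$ distances. Group moves are known to remove bottlenecks when the group consists of symmetries of the target [7, 8] or is tuned to the target [9]. In our upper bound, one direction law serves for all energies.

**Multiple proposals.** Pozza and Zanella [10] show that a reversible chain with $N$ proposals is dominated by $N$ times a Metropolis chain. The dependence on $M$ in our lower bound is an instance of this principle. The dependence on $\varepsilon$, and the bound that is uniform in both parameters, need other arguments.

**Perturbation and soft covering.** Our estimates for transposition moves adapt the Lipschitz perturbation theory of Aida and Shigekawa [11], using the martingale methods of Maurey [12] and Lee and Yau [13]. For long moves, the question is whether an average of translates of a measure is close to uniform. This is a soft covering problem [14] with a cyclic group as the codebook. Its converse is a combinatorial testing problem of the type studied in [15].

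### 1.2 Main Results

For NURS with threshold $\varepsilon\in(0,1)$ and at most $M\ge1$ doublings, put $\Lambda=\min\{M,\log_2(1/\varepsilon)\}$. For the full-orbit kernel put $\Lambda=\infty$. Define
$$H_n=\sqrt{\frac n{\log n}}\,\log\log n,\qquad \gamma_*=\sqrt{\frac{\min\{\log n+\Lambda,\;H_n\}}{n}}.\tag{2}$$
All statements are for sufficiently large $n$.

**Slow mixing for every direction law.** We construct a right-invariant metric on $S_n$ with $L_E=4$. For each $a>0$ there is a constant $C_a$ such that, if $C_a\gamma_*\le\beta\le1$, the sampler needs at least $n^a$ transitions on this model. This holds for every orbit-equivariant direction law (Theorem 3.2 and Corollary 3.3).

**Rapid mixing for prime-cycle directions.** We construct a shiftable law $q_*$ that depends only on $n$. With this law, the sampler mixes in $O(n^{3/2}\log^3n)$ transitions for every energy satisfying (1) with $\beta L_E\le c\gamma_*$ (Theorem 4.2). This covers NURS with its stopping rules as well as the full-orbit kernel.

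The threshold has three regimes.

| Effective depth $\Lambda$ | Threshold for $\beta L_E$ |
|---|---|
| $\Lambda\le\log n$ | $\Theta\big(\sqrt{\log n/n}\big)$ |
| $\log n\le\Lambda\le H_n$ | $\Theta\big(\sqrt{\Lambda/n}\big)$ |
| $\Lambda\ge H_n$, or full orbits | $\Theta\big((\log\log n)^{1/2}(n\log n)^{-1/4}\big)$ |

The first row is the scale of local chains, and the substance of the paper lies in the other two. The exponent $3$ in [1] can be lowered to $1/4$, up to logarithms, and no further.

By Landau's theorem [16], the longest orbits in $S_n$ have length $\exp((1+o(1))\sqrt{n\log n})$. Since $H_n=o(\sqrt{n\log n})$, the threshold saturates well before the longest orbits are exhausted.

The following heuristic, which the proofs do not use, explains $H_n$. Write $\gamma=\beta L_E$. Averaging over the rotations of a $p$-cycle leaves a divergence of order $e^{\Theta(\gamma^2p)}/p$ from the uniform law. Distinct primes of size about $p$ can cover $n$ points only if $p\gtrsim\sqrt{n\log n}$. At that scale, the $n/p$ cycles leave a total divergence of $e^{\Theta(\gamma^2p)}/\log n$, which is small until $\gamma^2p\asymp\log\log n$.

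These are worst-case results: the hard metric is not one of the six classical distances in [1]. They also ignore the cost of a transition, which may require $2^M$ weight evaluations.

### 1.3 Structure of the Paper

Section 2 recalls the sampler and computes its Dirichlet form. Section 3 proves the lower bound and Section 4 the upper bound. In each of these two sections, the main theorem is deduced first and its lemmas are proved afterwards. Section 5 lists open problems.

## 2 The Discrete No-Underrun Sampler and Orbit Kernels

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $|\sigma|$ for the Cayley distance from $\sigma$ to the identity, and $u$ for the uniform law. An expectation $\mathbb E$ without subscript is a uniform average, and $\mathbb E_\tau$ averages over transpositions. We normalize the weights as $w=P_\beta/u$, so that $\mathbb Ew=1$.

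For a $P_\beta$-reversible kernel $K$, let
$$\mathcal E(g)=\tfrac12\sum_{\sigma,\sigma'}P_\beta(\sigma)K(\sigma,\sigma')\big(g(\sigma)-g(\sigma')\big)^2,\qquad t_{\rm rel}=\sup_g\frac{\operatorname{Var}_{P_\beta}g}{\mathcal E(g)}.$$
Let $t_{\rm mix}$ be the worst-case time to reach total variation distance $1/4$.

**Definition 2.1 (Orbit kernel).** As in [1], a direction law $q(\cdot\mid\sigma)$ is *orbit-equivariant* if $q(\cdot\mid\sigma\rho^t)=q(\cdot\mid\sigma)$ for all $t$ whenever $q(\rho\mid\sigma)>0$. An *orbit kernel* is a kernel
$$K(\sigma,\cdot)=\sum_\rho q(\rho\mid\sigma)K_\rho(\sigma,\cdot),$$
where $q$ is orbit-equivariant and each $K_\rho$ is a $P_\beta$-reversible kernel that preserves the cosets $\sigma\langle\rho\rangle$. In the *full-orbit kernel*, $K_\rho$ samples from $P_\beta$ conditioned on the coset.

**Lemma 2.2.** *If an orbit kernel has finite mixing time, its direction law does not depend on the state.*

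*Proof.* By equivariance, the chain never leaves a level set of $\sigma\mapsto q(\cdot\mid\sigma)$. If there are two or more level sets, one of them has mass at most $1/2$, so $t_{\rm mix}=\infty$. ∎

From now on, direction laws are state-independent.

**The NURS transition.** An orbit segment *stops* if each of its two endpoint weights is at most $\varepsilon$ times its total weight. A single point never stops. Algorithm 2 of [1] draws $\rho\sim q$, starts from the segment $(\sigma)$, and repeats the following at most $M$ times.

1. A fair coin selects a forward or backward extension of the same length as the current segment.
2. If the extension or any of its dyadic subsegments stops, the extension is discarded and the loop ends.
3. Otherwise the extension is attached, and the loop ends if the enlarged segment stops.

Finally, an index in the resulting segment is drawn with probability proportional to its weight.

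**Cells.** Let $N=2^M$. Given $\alpha,\rho\in S_n$, write $w_t=w(\alpha\rho^t)$ and $g_t=g(\alpha\rho^t)$. Call a dyadic subinterval of $\{0,\dots,N-1\}$ *admissible* if none of its proper dyadic subintervals stops. The maximal admissible intervals, called *cells*, partition $\{0,\dots,N-1\}$, and each has length at least two. Put
$$w(I)=\sum_{t\in I}w_t,\qquad V_I(g)=\min_{z\in\mathbb R}\sum_{t\in I}w_t(g_t-z)^2.$$

The next lemma is a form of the re-centering symmetry of [1, Section 3]. A similar projection structure is used for continuous NUTS in [17].

**Lemma 2.3 (Dirichlet form).** *A stationary NURS transition draws an auxiliary variable $Z$ given $\sigma$, and then redraws $\sigma$ from its conditional law given $Z$. It is an orbit kernel, and*
$$\mathcal E(g)=\mathbb E_{\rho\sim q}\,\mathbb E_{\alpha\sim u}\,\frac1N\sum_{\text{cells }I}V_I(g).\tag{3}$$
*The same holds for the full-orbit kernel, with $N=\operatorname{ord}\rho$ and a single cell.*

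*Proof.* Fix $\rho$. Let $T$ be the position of $\sigma$ in the window that all $M$ coins would produce without stopping. Then $T$ is uniform and independent of $\sigma$. Put $\alpha=\sigma\rho^{-T}$.

The successive segments are the dyadic ancestors of $\{T\}$. The algorithm passes from an admissible interval to its parent exactly when neither the interval, nor its sibling, nor a dyadic subinterval of the sibling stops. This says that the parent is admissible. Dyadic subintervals of admissible intervals are admissible, so the algorithm ends at the cell $I$ containing $T$.

If $\sigma\sim P_\beta$, the pair $(\alpha,T)$ has mass $u(\alpha)w_T/N$. The last step therefore redraws $T$ from its conditional law given $Z=(\rho,\alpha,I)$. Such a kernel is reversible for each $\rho$, and its Dirichlet form is the expected conditional variance, which is (3). For the full-orbit kernel, take $T$ uniform modulo $\operatorname{ord}\rho$. ∎

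## 3 Slow Mixing for Every Direction Law

### 3.1 A Two-Mode Mallows Model

**Definition 3.1.** Split $[n]$ into four classes, labelled by the values of two functions $x,y:[n]\to\{\pm1\}$. Three classes have size $\lfloor n/4\rfloor$, and the class $(+,+)$ takes the remaining points. Let $h_x(\sigma)=\#\{i:x(\sigma(i))\ne x(i)\}$, and define $h_y$ in the same way. Set
$$E(\sigma)=\min\big\{4|\sigma|,\;n+h_x(\sigma),\;n+h_y(\sigma)\big\},\qquad d_n(\sigma,\sigma')=E(\sigma\sigma'^{-1}).$$

The function $E_0=n+\min\{h_x,h_y\}$ takes values in $[n,2n]$ and is invariant under inversion. It changes by at most $2$ under multiplication by a transposition on either side. Hence $E_0(\sigma\rho)$ is at most each of
$$E_0(\sigma)+4|\rho|,\qquad4|\sigma|+E_0(\rho),\qquad E_0(\sigma)+E_0(\rho).$$
Together with $|\sigma\rho|\le|\sigma|+|\rho|$, this shows that $E$ is subadditive. Thus $d_n$ is a right-invariant metric, and (1) holds with $L_E=4$.

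### 3.2 Lower Bound

**Theorem 3.2.** *Consider the Mallows model with distance $d_n$, for large $n$ and $0<\beta\le1$.*

*(i) For every orbit-equivariant direction law and all $\varepsilon$ and $M$, NURS satisfies*
$$t_{\rm mix}\ge c\,n^{-2}\,2^{-\Lambda}e^{\beta^2n/40}.$$

*(ii) If $\beta^2n\ge1440H_n$, every orbit kernel satisfies $t_{\rm mix}\ge\exp(\log^2n)$.*

*(iii) Every orbit kernel satisfies $t_{\rm mix}\ge\exp\big(\beta^2n/40-\sqrt{n\log n}\big)$.*

Put $\theta=\tanh(\beta/2)$, so that $\beta^2/5\le\theta^2\le1/4$. For $\xi\in\{\pm1\}^n$ and a $\rho$-invariant set $B\subseteq[n]$, define
$$F_{\rho,B}(\xi)=\frac1{\operatorname{ord}\rho}\sum_{t=1}^{\operatorname{ord}\rho}\ \prod_{i\in B}\big(1+\theta x(i)\xi_{\rho^t(i)}\big),\qquad\mathcal A(\rho,B)=\mathbb E\sqrt{F_{\rho,B}}.$$
Write $F=F_{\mathrm{id},[n]}$. Since $\frac12(\sqrt{1+\theta}+\sqrt{1-\theta})\le e^{-\theta^2/8}$,
$$\mathcal A(\mathrm{id},B)\le e^{-\theta^2|B|/8}.\tag{4}$$

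*Proof of Theorem 3.2.* Lemma 3.4 gives a set $A$ with $1/4\le P_\beta(A)\le1/2$ such that, for all $S\subseteq\{\pm1\}^n$,
$$\begin{aligned}P_\beta(\sigma\in A,\ x\circ\sigma\in S)&\le Cn^2\,\mathbb E[F\mathbf 1_S]+e^{-n},\\ P_\beta(\sigma\notin A,\ x\circ\sigma\in S)&\le Cn^2\,\mathbb E[\mathbf 1_S]+e^{-n}.\end{aligned}\tag{5}$$
The stationary flow out of $A$ equals $\mathcal E(\mathbf 1_A)$. The bottleneck bound [18, Theorem 7.4] therefore gives $t_{\rm mix}\ge1/(16\,\mathcal E(\mathbf 1_A))$.

For (i), Lemma 3.5 gives $\mathcal E(\mathbf 1_A)\le32\cdot2^\Lambda\omega$, where
$$\omega=\max_{\kappa\in S_n}\sum_{\sigma\in A,\ \sigma\kappa\notin A}\min\{P_\beta(\sigma),P_\beta(\sigma\kappa)\}.\tag{6}$$
Bound the minimum by $P_\beta(\sigma)$ when $F(x\circ\sigma)<1$, and by $P_\beta(\sigma\kappa)$ otherwise. The uniform law on the cube is invariant under permuting coordinates, so (5) and (4) give
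$$\omega\le Cn^2\,\mathbb E\min\{F,1\}+2e^{-n}\le Cn^2e^{-\theta^2n/8}.$$
This proves (i).

For (ii) and (iii), fix $\rho$ and let $S=\{F_{\rho,[n]}\ge1\}$. The set $G=\{\sigma:x\circ\sigma\in S\}$ is a union of cosets $\sigma\langle\rho\rangle$. A $K_\rho$-transition from $A$ to $A^c$ must therefore start in $A\setminus G$ or end in $G\setminus A$.

Since $S$ is $\rho$-invariant, $\mathbb E[F\mathbf 1_{S^c}]=\mathbb E[F_{\rho,[n]}\mathbf 1_{S^c}]$. By stationarity and (5), the flow of $K_\rho$ out of $A$ is at most
$$Cn^2\,\mathbb E\min\{F_{\rho,[n]},1\}+2e^{-n}\le Cn^2\mathcal A(\rho,[n])+2e^{-n}.$$
Now average over $\rho$. Part (ii) follows from Proposition 3.7. Part (iii) follows from (9) below and Landau's bound $\log\operatorname{ord}\rho\le(1+o(1))\sqrt{n\log n}$. ∎

**Corollary 3.3.** *For each $a>0$ there is $C_a$ with the following property. If $n$ is large in terms of $a$ and $C_a\gamma_*\le\beta\le1$, then $t_{\rm mix}\ge n^a$ for the distance $d_n$ and every orbit-equivariant direction law. This holds for NURS and for the full-orbit kernel, each with its own value of $\Lambda$.*

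*Proof.* Use part (i) if $\log n+\Lambda\le H_n$, and part (ii) otherwise. ∎

### 3.3 Comparison with Product Measures

**Lemma 3.4.** *There is a set $A$ with $1/4\le P_\beta(A)\le1/2$ that satisfies (5).*

*Proof.* Since $0\le E\le2n$, every atom of $P_\beta$ is at most $e^{2n}/n!$. Conjugation by an involution that exchanges the classes $(+,-)$ and $(-,+)$, and fixes all other points, preserves $P_\beta$ and exchanges $h_x$ with $h_y$. Hence $P_\beta(h_x<h_y)\le1/2\le P_\beta(h_x\le h_y)$. We can therefore choose $A$ of the required mass with
$$\{h_x<h_y\}\subseteq A\subseteq\{h_x\le h_y\}.$$

Outside $\mathcal N=\{|\sigma|<n/2\}$ we have $E=E_0$. The identity $\sum_\sigma z^{|\sigma|}=\prod_{j<n}(1+jz)$ at $z=1/n$ gives $|\mathcal N|\le2^nn^{n/2}$, so $P_\beta(\mathcal N)\le e^{-n}$.

Let $\mu_x\propto e^{-\beta h_x}$ and $\mu_y\propto e^{-\beta h_y}$ be probability measures on $S_n$. We have $E\le n+h_x$ everywhere, with equality on $A\setminus\mathcal N$. Thus $P_\beta\le\mu_x$ on $A\setminus\mathcal N$. Likewise $P_\beta\le\mu_y$ on $A^c\setminus\mathcal N$.

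Take independent $\xi,\zeta\in\{\pm1\}^n$, where $\xi$ has density $F$ and $\zeta$ is uniform. Under $\mu_x$, the pair $(x\circ\sigma,y\circ\sigma)$ has the law of $(\xi,\zeta)$ conditioned on having the same four class sizes as $(x,y)$. The conditioning event occurs if both of the following hold:

- $\xi$ differs from $x$ in exactly $\lfloor(1-\theta)n/4\rfloor$ places in each of the sets $\{x=\pm1\}$;
- $\zeta$ splits each of the sets $\{\xi=\pm1\}$ into the prescribed sizes.

This asks four binomial variables, with success probabilities in $[1/4,1/2]$, to take specified values within $O(1)$ of their means. By Stirling's formula it has probability at least $cn^{-2}$. This proves the first line of (5). For $\mu_y$ the roles are reversed and $\xi$ is uniform, which gives the second. ∎

### 3.4 Flow under the Stopping Rule

The stopping rule does not bound the length of the orbit by $1/\varepsilon$. Nevertheless, it bounds the flow as if it did.

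**Lemma 3.5.** *For any energy and any $A\subseteq S_n$, NURS satisfies $\mathcal E(\mathbf 1_A)\le\min\{2^M,32/\varepsilon\}\,\omega$, with $\omega$ as in (6).*

*Proof.* Fix $\rho$. Call indices $s,t$ *separated* if exactly one of $\alpha\rho^s$ and $\alpha\rho^t$ lies in $A$. Put $m_{st}=\min\{w_s,w_t\}$ for separated pairs, and $m_{st}=0$ otherwise. For fixed $s,t$ we have $\mathbb E_\alpha m_{st}\le2\omega$.

If $A$ divides a cell $I$ into parts $I'$ and $I''$, then
$$V_I(\mathbf 1_A)=\frac{w(I')w(I'')}{w(I)}\le\sum_{s\in I',\,t\in I''}m_{st}.$$
There are fewer than $N^2/2$ unordered pairs of indices, so (3) gives $\mathcal E(\mathbf 1_A)\le N\omega$.

For the other bound, let $e(J)$ be a heavier endpoint of each proper dyadic subinterval $J$ of $I$. Since $J$ does not stop, $w_{e(J)}\ge\varepsilon w(J)$. Let $e(I)$ be the heavier of the two points chosen for the halves of $I$. Writing $J^+$ for the parent of $J$, we then also have $w_{e(J^+)}\ge\varepsilon w(J)$.

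Suppose $t\in I$ is separated from $e(I)$. Following the ancestors of $\{t\}$, we find $J\ni t$ for which $e(J)$ and $e(J^+)$ are separated. Hence
$$V_I(\mathbf 1_A)\le\min\{w(I'),w(I'')\}\le\frac1\varepsilon\sum_{J\subsetneq I}m_{e(J)e(J^+)}.$$
The point $e(J^+)$ is an endpoint of $J$ or of its sibling. Each term is thus bounded by a sum over at most eight pairs that depend only on $J$, and not on the weights. There are fewer than $2N$ dyadic intervals, so (3) gives $\mathcal E(\mathbf 1_A)\le32\omega/\varepsilon$. ∎

### 3.5 Separation along Full Orbits

We first show that a mixture of at most $L$ biased product measures on $L$ bits cannot be very close to uniform. The second-moment step is in the spirit of the Welch bound [19].

**Lemma 3.6.** *There is an absolute constant $b_0$ with the following property. Let $s^1,\dots,s^p\in\{\pm1\}^L$ with $p\le L$, and put*
$$G_\vartheta(\xi)=\frac1p\sum_{t=1}^p\prod_{i=1}^L(1+\vartheta s^t_i\xi_i),\qquad0\le\vartheta\le1.$$
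*If $b_0\le b\le\min\{\theta^2L,\frac14\log L\}$, then $1-\mathbb E\sqrt{G_\theta}\ge e^{b/6}/(10L)$.*

*Proof.* The noise operator $T_r$ on the cube satisfies $T_rG_\vartheta=G_{r\vartheta}$. By Jensen's inequality, $\mathbb E\sqrt{G_\vartheta}$ is nonincreasing in $\vartheta$. We may therefore assume $\theta^2L=b$.

*Second moment.* By Parseval's identity,
$$D(\vartheta):=\mathbb E(G_\vartheta-1)^2=\sum_{j\ge1}c_j\vartheta^{2j},\qquad0\le c_j\le\tbinom Lj,$$
where, as polynomials in $z$,
$$1+\sum_{j\ge1}c_jz^j=\frac1{p^2}\sum_{t,t'}\prod_i(1+zs_i^ts_i^{t'}).$$
Average this identity over $z=\pm\vartheta^2$. The left side is then at most $1+D(\vartheta)$. On the right, each diagonal term is at least $\frac12(1+\vartheta^2)^L$. By the arithmetic–geometric mean inequality, each other term is at least $(1-\vartheta^4)^{L/2}\ge1-\vartheta^4L/2$. With $v=\vartheta^2L$ larger than an absolute constant, and $p\le L$, this yields
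$$D(\vartheta)\ge\frac{2^{v-1}-1-v^2/2}L\ge\frac{e^{v/2}}L.\tag{7}$$

*From second moment to Hellinger distance.* Suppose $D(\vartheta)\le1$, and set $\psi=G_{\vartheta/3}-1$ and $\delta=D(\vartheta/\sqrt3)$. Bonami's inequality $\|T_{1/\sqrt3}\phi\|_4\le\|\phi\|_2$ [20] gives $\|\psi\|_4\le\sqrt\delta$. By Hölder's inequality,
$$\delta=\mathbb E[(G_\vartheta-1)\psi]\le\big\|\sqrt{G_\vartheta}-1\big\|_2\,\big\|\sqrt{G_\vartheta}+1\big\|_4\,\sqrt\delta.$$
The square of the first norm is $2(1-\mathbb E\sqrt{G_\vartheta})$. The square of the second is at most $(2^{1/4}+1)^2<5$. Therefore
$$1-\mathbb E\sqrt{G_\vartheta}\ge D(\vartheta/\sqrt3)/10.$$

If $D(\theta)\le1$, take $\vartheta=\theta$ and apply (7) with $v=b/3$. Otherwise choose $\vartheta<\theta$ with $D(\vartheta)=1$. By Cauchy–Schwarz,
$$1\le D(\vartheta/\sqrt3)\sum_jc_j(3\vartheta^2)^j\le D(\vartheta/\sqrt3)\,e^{3b}.$$
Since $e^{-3b}\ge e^b/L$, monotonicity in $\vartheta$ completes the proof. ∎

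We also need two properties of $\mathcal A$. If $B_1,\dots,B_k$ are disjoint $\rho$-invariant subsets of $B$, and $R$ is a positive integer, then
$$\mathcal A(\rho,B)\le\prod_j\mathcal A(\rho,B_j),\qquad\mathcal A(\rho,B)\le\sqrt R\,\mathcal A(\rho^R,B).\tag{8}$$
For the first, integrate out the coordinates outside $\bigcup_jB_j$, and then average over the group $\prod_j\langle\rho|_{B_j}\rangle$. This turns $F_{\rho,B}$ into $\prod_jF_{\rho,B_j}$, and Jensen's inequality applies. For the second, $F_{\rho,B}$ is the average of $R$ coordinate permutations of $F_{\rho^R,B}$, and the square root is subadditive. In particular, by (4),
$$\mathcal A(\rho,B)\le\sqrt{\operatorname{ord}(\rho|_B)}\;e^{-\theta^2|B|/8}.\tag{9}$$

**Proposition 3.7.** *If $\theta^2n\ge288H_n$, then $\mathcal A(\rho,[n])\le\exp(-\log^7n)$ for every $\rho\in S_n$.*

*Proof.* Put
$$L_-=\tfrac14\sqrt{n\log n},\qquad L_+=\sqrt n\log^2n,\qquad z=\sqrt n/\log^2n.$$
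We have $\theta^2L_+\ge8\log n$. By (9), any permutation $\eta$ that preserves $B$ satisfies
$$\mathcal A(\eta,B)\le e^{-\theta^2|B|/16}\quad\text{if }|B|\ge L_+\text{ and }\operatorname{ord}(\eta|_B)\le n.\tag{10}$$
The cycles of $\rho$ fall into the three types below, and one type covers at least $n/3$ points.

*Type 1: length at least $L_+$.* Applying (8) and (10) to these cycles gives $\mathcal A(\rho,[n])\le e^{-\theta^2n/48}$, which suffices.

*Type 2: length below $L_+$, with no prime factor above $z$.* On the union of these cycles, $\rho$ has order at most $n^z=\exp(\sqrt n/\log n)$. This is $e^{o(\theta^2n)}$, so (8) and (9) again give $\mathcal A(\rho,[n])\le e^{-\theta^2n/48}$.

*Type 3: length below $L_+$, with a prime factor $p>z$.* Such a length equals $ap$ with $a<\log^4n$, so $p$ is unique. Let $B_p$ be the union of the type 3 cycles belonging to $p$, and let $L_p=|B_p|$. We consider only nonempty blocks, for which $L_p\ge p$.

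Put $R=\lfloor\log^4n\rfloor!\le\exp(\log^5n)$. Then $\rho^R$ has order $p$ on $B_p$, and (8) gives
$$\mathcal A(\rho,[n])\le\sqrt R\,\prod_p\mathcal A(\rho^R,B_p).$$

Blocks with $L_p\le L_-$ belong to distinct primes $p\le L_-$. By the prime number theorem, they cover at most $(1+o(1))L_-^2/\log L_-=(1+o(1))n/8$ points. The blocks with $L_p>L_-$ therefore cover at least $n/6$ points.

If $L_-<L_p<L_+$, then $\theta^2L_p\ge72\log\log n$. Lemma 3.6 with $b=72\log\log n$ gives
$$\mathcal A(\rho^R,B_p)\le\exp\Big(-\frac{\log^{12}n}{10L_p}\Big)\le\exp\Big(-\frac{L_p\log^8n}{10n}\Big).$$
By (10), the final bound also holds when $L_p\ge L_+$. All remaining factors are at most one. Hence $\mathcal A(\rho,[n])\le\exp(\log^5n-\frac1{60}\log^8n)$, which suffices. ∎

## 4 Mixing Time Analysis for Prime-Cycle Directions

### 4.1 The Prime-Cycle Law

Let $p_0=\lceil\sqrt{n\log n}\rceil$. There are distinct primes $p_1,\dots,p_k\in[p_0,2p_0]$ with
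$$r:=n-2-\sum_{i=1}^kp_i\in[0,\,p_0/\log n].\tag{11}$$
Indeed, by the prime number theorem with its classical error term, this interval contains $(2+o(1))n/p_0$ primes, with gaps at most $p_0/\log n$. Start with the $k$ smallest, where $k$ is maximal subject to their sum being at most $n-2$. Then $n/(3p_0)\le k\le n/p_0$, and the deficit is below $2p_0$.

Now move to the $k$ largest primes by repeatedly replacing one prime with its unused successor. The sum grows by at least $k^2/2>2p_0$ in total, in steps of at most $p_0/\log n$. Some intermediate set therefore satisfies (11).

**Definition 4.1.** Let $\mathcal C$ be the conjugacy class of cycle type $(p_1,\dots,p_k,2,1^r)$. The law $q_*$ draws a uniform transposition with probability $1/2$, and a uniform element of $\mathcal C$ otherwise.

This law is shiftable and its 2-cycle is uniform. Its full-orbit kernel is therefore one of the kernels in [1, Theorem 4.4].

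### 4.2 Mixing Result

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following holds for large $n$. Let $E$ be any energy satisfying (1), and use the direction law $q_*$, either in NURS with arbitrary $\varepsilon$ and $M$ or in the full-orbit kernel. If $\beta L_E\le c\gamma_*$, then*
$$t_{\rm mix}\le Cn^{3/2}\log^3n.$$

Write $\gamma=\beta L_E$ and
$$\mathcal D(g)=\mathbb E_\tau\mathbb E\big[w(\sigma)(g(\sigma)-g(\sigma\tau))^2\big].$$
Cells have even length, so a transposition direction performs exactly a Barker update. For $\gamma\le1$ this update moves with probability at least $1/(1+e)$. Hence
$$\mathcal E(g)\ge\mathcal D(g)/16.\tag{12}$$

*Proof of Theorem 4.2.* If $\Lambda\ge\log n$, then $\gamma^2n\le c^2\min\{2\Lambda,H_n\}$. For small $c$, Proposition 4.10 gives $t_{\rm rel}\le Cn\log^2n$. If $\Lambda<\log n$, then $\gamma^2n\le2c^2\log n$, and Lemma 4.5(c) with (12) gives $t_{\rm rel}\le Cn^{5/4}$. Since $H_n\le\sqrt n$, in both cases
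$$(1+\gamma^2n)\,t_{\rm rel}\le Cn^{3/2}\log^2n.$$

Suppose $f=wg^2$ has mean one. The variational formula for entropy and Lemma 4.5(a,b) give
$$\begin{aligned}\operatorname{Ent}_{P_\beta}(g^2)=\operatorname{Ent}_uf+\mathbb E[f\log(1/w)]&\le2\operatorname{Ent}_uf+\log\mathbb Ew^{-1}\\&\le C\gamma^2n+Cn\log n\,\mathcal D(g).\end{aligned}$$
Rothaus's lemma [21] states that $\operatorname{Ent}(g^2)\le\operatorname{Ent}(\bar g^2)+2\operatorname{Var}g$, where $\bar g$ is $g$ minus its mean. Applying the last display to $\bar g$ by homogeneity, we obtain for every $g$
$$\operatorname{Ent}_{P_\beta}(g^2)\le C\big[n\log n+(1+\gamma^2n)t_{\rm rel}\big]\mathcal E(g)\le Cn^{3/2}\log^2n\;\mathcal E(g).$$

Let $h$ be a density with respect to $P_\beta$, and let $Z$ be as in Lemma 2.3. By Jensen's inequality and the chain rule, one transition lowers the entropy of $h$ by at least the mean of $\operatorname{Ent}(h\mid Z)$. Since $\operatorname{Ent}(h\mid Z)\ge\operatorname{Var}(\sqrt h\mid Z)$, the decrease is at least $\mathcal E(\sqrt h)$.

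Entropy thus contracts by a factor $1-1/(Cn^{3/2}\log^2n)$ in each transition. It starts at no more than $\log n!+\gamma n$, and Pinsker's inequality finishes the proof. ∎

**Remark 4.3 (Separation from Barker transpositions).** Take the metric $d_n$ with $\beta=c\sqrt{H_n/n}$ and $c$ small. The full-orbit kernel with law $q_*$ mixes in $O(n^{3/2}\log^3n)$ transitions. By Theorem 3.2(i) with $M=1$, the Barker chain needs $e^{\Omega(H_n)}$. Both are shiftable kernels. The same lower bound shows that NURS needs $2^M=e^{\Omega(H_n)}$ to mix in polynomially many transitions here, so this is not a polynomial-time algorithm.

**Remark 4.4 (Classical distances).** Up to logarithmic factors, Theorem 4.2 for full orbits covers the following ranges.

| Distance | Range of $\beta$ in [1] | Range with $q_*$ |
|---|---|---|
| Hamming, Cayley, Ulam | $n^{-3}$ | $n^{-1/4}$ |
| Kendall, $L^1$ | $n^{-4}$ | $n^{-5/4}$ |
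| $L^2$ | $n^{-5}$ | $n^{-9/4}$ |

We do not claim that these ranges are sharp for the individual models.

### 4.3 Weight Control

Let $m\ge2$ and $\gamma\le1$. Call $w:S_m\to(0,\infty)$ *$\gamma$-regular* if $|\log w(\sigma)-\log w(\sigma\tau)|\le\gamma$ for all $\sigma$ and all transpositions $\tau$. Define $\mathcal D$ on $S_m$ as above. Since $\tau\sigma=\sigma(\sigma^{-1}\tau\sigma)$, left and right multiplication are interchangeable in this definition and in averages over $\tau$.

The random transposition walk has spectral gap $2/(m-1)$ [22]. Equivalently,
$$\operatorname{Var}_u\psi\le\frac{m-1}4\,\mathbb E_\tau\mathbb E\big(\psi(\sigma)-\psi(\sigma\tau)\big)^2.\tag{13}$$

**Lemma 4.5.** *Let $w$ be $\gamma$-regular on $S_m$ with $\mathbb Ew=1$. Put $\mu=wu$ and $b=\gamma^2m$. There is an absolute constant $C_1\ge1$ such that, for every $g$:*

*(a) $\mathbb Ew^2\le e^{b/2}$ and $\mathbb Ew^{-1}\le e^{b/4}$;*

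*(b) $\operatorname{Ent}_u(wg^2)\le32b\,\mathbb E(wg^2)+Cm\log m\,\mathcal D(g)$;*

*(c) $\operatorname{Var}_\mu g\le Cm(\log m+e^{C_1b})\,\mathcal D(g)$.*

*Proof.* (a) Reveal $\sigma(1),\sigma(2),\dots$ in order. The completions for two choices $v,v'$ of the next value are matched by $\sigma\mapsto(v\,v')\sigma$. Each martingale increment of $\log w$ therefore lies, conditionally, in an interval of length $\gamma$. Hoeffding's lemma gives $\mathbb Ew^s\le\exp(s\,\mathbb E\log w+s^2b/8)$ for all real $s$. The case $s=1$ and Jensen's inequality give $-b/8\le\mathbb E\log w\le0$. Now take $s=2$ and $s=-1$.

(b) Let $f=wg^2$, and assume $\mathbb Ef=1$. Fix a position $i$ and put $h(v)=\mathbb E[f\mid\sigma(i)=v]$, so that $h$ has mean one and $h\le m$. Define
$$\delta(v,v')^2=\mathbb E\big[w(\sigma)\big(g(\sigma)-g((v\,v')\sigma)\big)^2\,\big|\,\sigma(i)=v\big],\qquad\delta(v,v)=0.$$
The triangle inequality in $L^2$ gives $\sqrt{h(v)}\le e^{\gamma/2}\sqrt{h(v')}+\delta(v,v')$. Taking $L^2$ norms in each variable separately, we get
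$$\big|\sqrt{h(v)}-1\big|\le\gamma+\delta(v),\qquad\delta(v):=\|\delta(v,\cdot)\|_2+\|\delta(\cdot,v)\|_2.$$
Where $h\le9$, we have $h\log h-h+1\le(h-1)^2\le32(\gamma^2+\delta^2)$. Where $h>9$, we have $\delta\ge\sqrt h/3$, so $h\log h\le9\delta^2\log m$. The average of $\delta(v,v')^2$ over $i,v,v'$ is at most $\mathcal D(g)$. Thus, on average over $i$,
$$\operatorname{Ent}h\le32\gamma^2+C\log m\,\mathcal D(g).$$

By the chain rule, $\operatorname{Ent}_uf$ is $\operatorname{Ent}h$ plus the mean entropy of $f$ on the fibres $\{\sigma(i)=v\}$. Each fibre is a copy of $S_{m-1}$, and the claimed inequality is homogeneous in $w$. A uniform transposition avoiding a uniform $i$ is itself uniform. Induction on $m$ therefore proves (b), the fibres being single points when $m=2$.

(c) By splitting $g$ at a median, it suffices to bound $\mathcal D(g)$ from below when $g\ge0$, $\mu(g=0)\ge1/2$ and $\mu(g^2)=1$. We may assume $\mathcal D(g)\le1/(m\log m)$, so that $\operatorname{Ent}_u(wg^2)\le C(1+b)$ by (b).

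The probability measure $g^2\mu$ gives mass at least $3/4$ to $U=\{g\ge1/2\}$. Hence
$$\tfrac34\log\frac1{u(U)}\le\operatorname{Ent}_u(wg^2)+\log2.$$
Also $u(g=0)\ge e^{-b/2}/4$, by (a) and Cauchy–Schwarz. Both $U$ and $\{g=0\}$ therefore have uniform measure at least some $a=e^{-C(1+b)}$.

Put $s=a^2/(2+2b)$ and $R=e^{b/4}/s$, so that $u(w<1/R)\le s$ by (a). Let
$$\varphi=\min\{1,\sqrt{Rw}\},\qquad\psi=\varphi\min\{1,2g\}.$$
Then $u(\psi=0)\ge a$ and $u(\psi=1)\ge a/2$, so $\operatorname{Var}_u\psi\ge a^2/2$. Across a transposition, $\varphi$ changes by at most $\gamma/2$, and it changes only if $w<1/R$ at one of the two ends. Thus (13) gives
$$\frac{a^2}2\le\frac m4\big(8R\,\mathcal D(g)+\gamma^2s\big)\le2mR\,\mathcal D(g)+\frac{a^2}8.$$
Hence $\mathcal D(g)\ge e^{-C(1+b)}/m$, which proves (c). ∎

### 4.4 Averaging over Two Prime Cycles

For a permutation $\eta$, let $\Pi_\eta f(\sigma)$ be the average of $f$ over $\sigma\langle\eta\rangle$. For $f\ge0$ put
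$$\mathcal H_\tau(f)=\mathbb E\big(\sqrt{f(\sigma)}-\sqrt{f(\sigma\tau)}\big)^2,\qquad\mathcal H(f)=\mathbb E_\tau\mathcal H_\tau(f).$$
Both are convex in $f$. In this subsection, $p\ne p'$ are primes in $[p_0,2p_0]$ and $m=p+p'+2$. The permutation $\eta$ is uniform among those of cycle type $(p,p',2)$ in $S_m$.

**Lemma 4.6.** *If $\mathbb E\phi=0$, then $\mathbb E_\eta\mathbb E(\Pi_\eta\phi)^2\le(3/p_0)\,\mathbb E\phi^2$.*

*Proof.* Each $\Pi_\eta$ is an orthogonal projection, and $\mathbb E_\eta\Pi_\eta$ is convolution by a class function. Its eigenvalue for an irreducible character $\chi$ is the average of $\chi(\eta^t)/\chi(\mathrm{id})$ over $t$ modulo $2pp'$. We must bound this for nontrivial $\chi$. For the sign character it vanishes, because $\eta$ is odd.

A fraction at most $2/p_0$ of the exponents are divisible by $p$ or $p'$. For the others, $\eta^t$ has type $(p,p',2)$ or $(p,p',1,1)$. Its centralizer has order $2pp'$, so column orthogonality gives $|\chi(\eta^t)|\le\sqrt{2pp'}\le m$.

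The standard character and its sign twist have $|\chi(\eta^t)|=1$ and degree $m-1$. For $m\ge9$, all other nonlinear characters have degree at least $m(m-3)/2$ [23]. In either case the ratio is at most $2/(m-3)\le1/p_0$. ∎

**Lemma 4.7.** *For $w$ and $b$ as in Lemma 4.5, and every $g$,*
$$\mathbb E_\eta\mathcal H\big(\Pi_\eta(wg^2)\big)\le\frac{C\gamma^2e^{b/2}}{p_0}\,\mathbb E(wg^2)+C\big[1+b(\log m+e^{C_1b})\big]\mathcal D(g).$$

*Proof.* Write $\Pi=\Pi_\eta$. Let $w',g'$ be the left translates of $w,g$ by a uniform transposition; left translation commutes with $\Pi$. Put
$$\phi=w'-w,\quad a=\mu(g),\quad W=\Pi w,\quad G=\Pi(wg^2),\quad V=\Pi\big(w(g-a)^2\big).$$
Then $\mathbb E\phi=0$ and $|\phi|\le2\gamma w$. By the triangle inequality,
$$\Big(\sqrt{\Pi(w'g'^2)}-\sqrt{\Pi(w'g^2)}\Big)^2\le\Pi\big(w'(g'-g)^2\big),$$
and the right side has mean $\mathcal D(g)$. It remains to bound the mean of
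$$X=\Big(\sqrt{\Pi(w'g^2)}-\sqrt G\Big)^2\le\frac{(\Pi(\phi g^2))^2}G,$$
where $X=0$ if $G=0$.

If $V\ge a^2W/4$, then $\sqrt G\le\sqrt V+|a|\sqrt W\le3\sqrt V$. Hence $X\le4\gamma^2G\le36\gamma^2V$.

Otherwise $\sqrt G\ge|a|\sqrt W/2$, and Cauchy–Schwarz gives
$$\big|\Pi(\phi(g^2-a^2))\big|\le2\gamma\sqrt V\big(\sqrt G+|a|\sqrt W\big)\le6\gamma\sqrt{VG}.$$
In both cases,
$$X\le8a^2\frac{(\Pi\phi)^2}W+72\gamma^2V.$$

When $W<1/2$ we have $(\Pi\phi)^2/W\le4\gamma^2W\le8\gamma^2(W-1)^2$. So for all values of $W$,
$$\frac{(\Pi\phi)^2}W\le2(\Pi\phi)^2+8\gamma^2(W-1)^2.$$
By Lemmas 4.6 and 4.5(a), the right side has mean at most $48\gamma^2e^{b/2}/p_0$. Finally, $a^2\le\mathbb E(wg^2)$, and $\mathbb EV=\operatorname{Var}_\mu g$ is bounded by Lemma 4.5(c). ∎

### 4.5 Full Orbits

We return to $S_n$. The next proposition is the key step. It says that if a distribution is nearly stationary for the local moves, then its orbit averages are nearly uniform. This holds even if the distribution occupies just one mode of the target.

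**Proposition 4.8.** *There is $c_0>0$ such that the following holds. Suppose $\gamma^2n\le c_0H_n$, the function $f=wg^2$ has mean one, and $\rho$ is uniform in $\mathcal C$. Then*
$$\mathbb E_\rho\big(\mathbb E|\Pi_\rho f-1|\big)^2\le C\frac{\log\log n}{\sqrt{\log n}}+Cn\log^2n\;\mathcal D(g).$$

*Proof.* Any density $h$ satisfies $(\mathbb E|h-1|)^2\le4\,\mathbb E(\sqrt h-1)^2\le8\operatorname{Var}_u\sqrt h$. By (13), it suffices to bound
$$\frac1n\,\mathbb E_\rho\sum_\tau\mathcal H_\tau(\Pi_\rho f).\tag{14}$$

*Transpositions that meet a fixed point of $\rho$.* There are at most $rn$ of these, and they form a set invariant under conjugation by $\rho$. We have $\mathcal H_\tau(f(\cdot\,\rho^t))=\mathcal H_{\rho^{-t}\tau\rho^t}(f)$. By convexity, replacing $\Pi_\rho f$ by $f$ can therefore only increase the sum over this set. Every transposition is equally likely to belong to the set. Its contribution to (14) is thus at most
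$$r\,\mathcal H(f)\le2r\big(\gamma^2+\mathcal D(g)\big),$$
which is within the claimed bound by (11).

*The other transpositions.* For $i<j$, let $B_{ij}$ be the union of the $p_i$-cycle, the $p_j$-cycle and the 2-cycle of $\rho$. Every remaining transposition lies in some $B=B_{ij}$. Put $\eta=\rho|_B$ and $m=|B|\le5p_0$.

The cycle lengths are pairwise coprime, so $\langle\rho\rangle=\langle\eta\rangle\times\langle\rho|_{B^c}\rangle$. The second factor commutes with every transposition $\tau$ in $B$. For such $\tau$, convexity gives
$$\mathcal H_\tau(\Pi_\rho f)\le\mathcal H_\tau(\Pi_\eta f).$$

Choose $c_0=1/(20C_1)$. Then $b=\gamma^2m\le10c_0\log\log n$, so $e^{C_1b}\le\sqrt{\log n}$. Given $B$, the permutation $\eta$ is uniform in its class in $S_B$. Lemma 4.7 is homogeneous in $w$, so it applies on each coset $\sigma S_B$.

Average over the cosets and over $B$. Since a uniform transposition in a uniform set $B$ is uniform in $S_n$, we obtain
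$$\mathbb E_\rho\sum_{\tau\text{ in }B_{ij}}\mathcal H_\tau(\Pi_\rho f)\le Cp_0^2\Big[\frac{\gamma^2\sqrt{\log n}}{p_0}+\log^2n\;\mathcal D(g)\Big].$$
There are at most $n^2/p_0^2$ pairs $i<j$, and $n\gamma^2/p_0\le c_0\log\log n/\log n$. Substitution in (14) completes the proof. ∎

### 4.6 Truncated Orbits

Let $\Pi_\rho^Nf(\sigma)=\frac1N\sum_{t=0}^{N-1}f(\sigma\rho^t)$ be the average over a window of length $N$.

**Lemma 4.9.** *For $\rho$ uniform in $\mathcal C$, every $N\ge1$ and every $\phi$,*
$$\mathbb E_\rho\mathbb E\big(\Pi_\rho^N\phi-\Pi_\rho\phi\big)^2\le\frac3N\,\mathbb E\phi^2.$$

*Proof.* Replace $\rho$ by $\rho^a$, where $a$ is a uniform unit modulo $\operatorname{ord}\rho$. This changes neither the law of the direction nor $\Pi_\rho$. Decompose $\phi$ into orthogonal eigenfunctions of right translation by $\rho$. The eigenvalue $1$ contributes nothing.

An eigenfunction whose eigenvalue $z$ has order $\ell>1$ is annihilated by $\Pi_\rho$. The window average multiplies it by $N^{-1}\sum_{t<N}z^{at}$, and $z^a$ is a uniform primitive $\ell$-th root of unity. With $s=N\bmod\ell$, Parseval's identity gives
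$$\sum_{\zeta^\ell=1,\ \zeta\ne1}\Big|\sum_{t<N}\zeta^t\Big|^2=s(\ell-s)\le N\ell.$$
Since $\ell$ divides $2p_1\cdots p_k$ and $k=o(p_0)$, there are at least $\frac\ell2(1-1/p_0)^k\ge\ell/3$ primitive roots. The mean squared multiplier is therefore at most $3/N$. ∎

**Proposition 4.10.** *There is $C_0$ such that, if $\gamma^2n\le c_0H_n$ and $\Lambda\ge C_0(1+\gamma^2n)$, then the sampler with law $q_*$ has $t_{\rm rel}\le Cn\log^2n$.*

*Proof.* Let $g$ have mean zero and variance one under $P_\beta$. By (12), we may assume that $\mathcal D(g)\le c_1/(n\log^2n)$ for a small absolute constant $c_1$. We show that $\mathcal E(g)\ge1/8$.

Consider NURS first. Put $N_0=2^{\lfloor\Lambda/3\rfloor}$, and abbreviate $\bar f=\Pi^{N_0}_\rho f$, with $\rho$ uniform in $\mathcal C$.

*Window averages.* Let $f$ be any of the three densities $w$, $wg^2$ and $w(1+g)^2/2$. Lemma 4.5(b) gives $\operatorname{Ent}_uf\le C(1+\gamma^2n)$. The truncation $f_1=\min\{f,\sqrt{N_0}\}$ satisfies
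$$\mathbb Ef_1^2\le\sqrt{N_0},\qquad\mathbb E(f-f_1)\le\frac{2(\operatorname{Ent}_uf+1)}{\log N_0}.$$
Applying Lemma 4.9 to $f_1$ gives
$$\mathbb E_\rho\mathbb E|\bar f-\Pi_\rho f|\le\sqrt3\,N_0^{-1/4}+\frac{C(1+\gamma^2n)}{\log N_0}.$$
Together with Proposition 4.8, this yields $\mathbb E_\rho\mathbb E|\bar f-1|\le1/100$, provided $C_0$ is large and $c_1$ is small.

With probability at least $0.7$ over $(\rho,\alpha)$, all three window averages at $\alpha$ lie within $1/10$ of one. Since $wg=w(1+g)^2/2-w/2-wg^2/2$, we then have $|\overline{wg}|\le1/5$. On this event the interval $J=\{0,\dots,N_0-1\}$ satisfies
$$\frac{V_J(g)}{N_0}=\overline{wg^2}-\frac{(\overline{wg})^2}{\bar w}\ge\frac12.$$

*Admissibility.* If a subinterval of $J$ stops, then $\big(\sum_{t\in J}w_t\big)\big(\sum_{t\in J}w_t^{-1}\big)\ge1/\varepsilon$. By Markov's inequality and Lemma 4.5(a), with probability at least $0.8$ this product is at most
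$$100N_0^2e^{\gamma^2n/4}<N_0^3\le1/\varepsilon.$$
So with probability at least $1/2$, the interval $J$ is admissible and $V_J(g)\ge N_0/2$.

*Conclusion.* Since $\alpha$ is uniform, the same holds for every dyadic interval of length $N_0$. Each admissible interval lies in a cell, and $V_I(g)$ is superadditive over disjoint subintervals of $I$. The direction belongs to $\mathcal C$ with probability $1/2$, so (3) gives $\mathcal E(g)\ge1/8$.

For the full-orbit kernel, use $\bar f=\Pi_\rho f$. Proposition 4.8 then applies directly, and there is no admissibility condition. ∎

## 5 Beyond Worst-Case Energies

Theorems 3.2 and 4.2 determine, up to constants, the temperature range that the Lipschitz assumption alone can guarantee. Three questions remain.

1. **State-dependent directions.** Reversibility requires only that $q(\rho\mid\sigma)=q(\rho\mid\sigma\rho)$ for all $\rho$ and $\sigma$. This is weaker than the equivariance condition of [1], and Lemma 2.2 does not apply to it. Can an efficiently computable law of this kind pass the threshold (2)?

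2. **The mixing time below the threshold.** We have not shown that $n^{3/2}\log^3n$ is optimal. Proposition 4.10 gives a nearly linear relaxation time, and a factor of about $\sqrt n$ is lost in passing to worst-case starting points.

3. **Sharpness of the transition.** For full orbits and the best direction law, is there a single critical value of $(\beta L_E)^2n/H_n$ at which worst-case polynomial mixing fails?
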